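# Inverting the Bag-of-Words Model: A Sharp Threshold at Two Words per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract** In the framework of Zhang, Jin and Zhou, a visual word is a ball with a random center, and an image is represented by the number of its key points in each ball. We ask how many words it takes before these counts reveal the key points themselves. For $n$ random key points on the unit sphere of $\mathbb R^d$, the answer is $2nd$. Let $\lambda$ be the mean count per word. With $(2+\eta)nd$ words, almost all key points can be located to within $\lambda^{-1+o(1)}$, and this exponent is optimal. With $(2-\eta)nd$ words, almost none can be located to within any fixed negative power of $\lambda$. The result holds whenever $\lambda$ grows polynomially in $n$ and $d$ outgrows every power of $\ln n$. In this range the threshold does not depend on the radius of the balls. The main step is a sharp bound on the probability that two typical, arbitrarily dependent images give the same count to a random word.

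**Keywords** Bag of words model · Reconstruction · Sharp threshold · Anti-concentration

## 1 Introduction

The bag-of-words model replaces the key points of an image by a histogram over a visual vocabulary. Zhang et al. (2010) gave it a statistical form in which the key points are a random sample and each word is a ball of radius $\rho$ with a random center. With $n$ key points and $m$ words, they estimate the similarity of two images with error of order $m^{-1/2}+(\ln m/n)^{1/2}$. This bound stops improving once $m$ exceeds $n$.

It is natural to ask what the further words record. Unlike the cells of a clustering, the balls overlap, so each key point leaves a long binary signature. The histogram shows only the sum of the $n$ signatures. When can that sum be taken apart?

We answer this question for normalized descriptors in high dimension. If $\lambda$ is the mean count per word and $m\sim\alpha nd$, then, under the assumptions of Section 3.1,

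1. for $\alpha>2$, all but $o(n)$ key points can be located to within $\lambda^{-1+o(1)}$, and no better exponent is possible (Theorem 4), and
2. for $\alpha<2$ and any fixed $\eta>0$, only $o(n)$ key points can be located to within $\lambda^{-\eta}$ (Theorem 5).

The constant has a simple explanation. A count carries at most about $\frac12\ln\lambda$ nats, while a key point given to accuracy $1/\lambda$ takes about $d\ln\lambda$ nats. The difficulty is to show that the counts lose almost nothing to redundancy, although the key points may vastly outnumber the dimensions.

Section 2 reviews earlier work. Section 3 sets up the model and proves the threshold. Section 4 compares random words with clustering, and Section 5 lists what remains open.

## 2 Related Work

Weinzaepfel et al. (2011) reconstruct images from their local descriptors, so a histogram that reveals the descriptors also exposes the image. Kato and Harada (2014) reconstruct images experimentally from hard-assignment histograms. For one key point and hemispherical words, our problem is one-bit compressed sensing without sparsity (Jacques et al., 2013).

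The factor $\frac12$ in the entropy of a count is familiar from coin weighing (Erdős and Rényi, 1963) and from the sharp threshold for pooled data (El Alaoui et al., 2019; Scarlett and Cevher, 2017). We borrow the first-moment scheme of that literature. There each item joins a test independently, so collisions are controlled by binomial estimates or the Littlewood–Offord inequality (Erdős, 1945). Here all memberships are functions of one center in $\mathbb R^d$, and those estimates do not apply. Amir et al. (2023) show that $2nd+1$ generic analytic features separate all multisets. Their dimension count needs exact real values and does not cover indicators.

A count is also the output of a network with $n$ threshold units. General capacity bounds for such networks concern prediction from order $nd\ln n$ examples (Baum and Haussler, 1989). Aubin et al. (2018) analyze a fixed number of units, and Maillard et al. (2024) treat $n\asymp d$ with quadratic activation. For wide networks with other activations, Barbier et al. (2025) and Nguyen and Barbier (2026) predict recovery transitions at order $nd$ by non-rigorous methods. Reeves et al. (2019) prove an abrupt recovery transition in sparse regression. We know of no earlier sharp threshold for recovering a growing number of points from counts in balls or half-spaces.

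## 3 A Threshold for Inverting the Bag-of-Words Representation

We first describe the model. We then bound the probability of equal counts, and use that bound on both sides of the threshold.

### 3.1 The Reconstruction Problem

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform distribution. Following Zhang et al. (2010), a word $v$ has the quantization function $f(x;v)=\mathbf 1[\|x-v\|\le\rho]$. For a vocabulary $V=(v_1,\dots,v_m)$ and key points $X=(x_1,\dots,x_n)$, put

$$h(x)=\big(f(x;v_k)\big)_{k=1}^m,\qquad h(X)=\sum_{i=1}^n h(x_i).$$

Thus $h(X)/n$ is the histogram produced by their QEE algorithm. Let $p=\int f(x;v)\,d\sigma(v)$ and $\lambda=np$. We consider any sequence of instances with $n\to\infty$ such that, for constants $D\ge1$ and $\gamma>0$:

- **(A1)** The key points are i.i.d. with a law $Q\le D\sigma$. The words are i.i.d. with law $\sigma$, independently of $X$.
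- **(A2)** $n^\gamma\le\lambda\le n/2$.
- **(A3)** $\ln d/\ln\ln n\to\infty$.

A *decoder* is a possibly randomized rule that knows $Q$ and $\rho$ and maps $(V,h(X))$ to a list $Y$ of $n$ points of $\mathbb S$. Its *recall* at distance $r$ is

$$\operatorname{rec}(r)=\Pr\big(\operatorname{dist}(x_1,Y)\le r\big).$$

By symmetry, this is the expected fraction of key points within distance $r$ of the list.

Write $\ell=\ln n$. The letter $c$ denotes positive constants, and $L$ denotes quantities of the form $C\ell^C$. Both may change from line to line. A quantity is *negligible* if it is uniformly smaller than every fixed power of $1/n$. All estimates are for large $n$.

We use the standard cap bounds

$$\sigma\{v:\langle v,x\rangle\ge s\}\le e^{-ds^2/2}\quad(s\ge0),\qquad \sigma\{v:\|v-x\|\le r\}\le r^{d-1}\quad(r\le1).\tag{1}$$

If unit vectors $z_1,\dots,z_j$, $j<d$, have an invertible Gram matrix $G$ and $v\sim\sigma$, then $(\sqrt d\langle v,z_i\rangle)_{i\le j}$ has density

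$$\frac{\Gamma(d/2)}{\Gamma((d-j)/2)(\pi d)^{j/2}\sqrt{\det G}}\Big(1-\frac{s^TG^{-1}s}{d}\Big)_+^{(d-j-2)/2}.$$

When $j\le L$ and the off-diagonal entries of $G$ are at most $\ell/\sqrt d$ in absolute value, this density equals

$$\big(1+O(L/\sqrt d)\big)\prod_{i\le j}\varphi(s_i)\qquad\text{on }[-\ell,\ell]^j,\tag{2}$$

where $\varphi$ is the standard normal density.

Put $t=1-\rho^2/2$ and $\tau=t\sqrt d$, so that $f(x;v)=\mathbf 1[\langle x,v\rangle\ge t]$. From (A2), (1), (2) and the usual Gaussian tail estimates,

$$0\le\tau\le\sqrt{2\ell},\qquad cp\le\varphi(\tau)\le Lp.\tag{3}$$

### 3.2 The Probability of Equal Counts

For two lists $X,Y\in\mathbb S^n$, define

$$\pi(X,Y)=\sigma\Big\{v:\ \sum_if(x_i;v)=\sum_if(y_i;v)\Big\}.$$

To bound this probability we reveal $v$ at finer and finer scales. At each scale, the conditional mean of the difference of the counts takes a nearly Gaussian step. The counts can agree only if every step lands in a narrow window.

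#### 3.2.1 Scales and Typical Images

Set

$$R=\min\{d^{1/16},e^{\sqrt\ell}\},\qquad \beta=\sqrt{1-R^{-2}},\qquad \delta_k=R^{-k},\qquad N_k=\lambda\delta_k.$$

Let $k_*$ be the largest $k$ with $N_k\ge R^8$. By (A3), $R$ outgrows every $L$. Since $k_*\le\ell/\ln R$, we have

$$R=n^{o(1)},\qquad L^{k_*}=n^{o(1)}.\tag{4}$$

Let $B$ be a standard Brownian motion in $\mathbb R^d$, and put $g=B(1)$ and $a_k=B(1-\delta_k^2)$. The random word is $v=g/\|g\|$. Below, $w$ and $w'$ are independent standard Gaussian vectors. Define

$$\chi_x(g)=\mathbf 1[\langle g,x\rangle\ge t\|g\|],\qquad \chi_{x,k}(a)=\mathbb E_w\,\chi_x(a+\delta_kw).$$

Given $k$ and $a$, we approximate $\chi_x(a+\delta_kw)$ by the half-space indicator

$$\psi_x(w)=\mathbf 1[\langle w,x\rangle\ge b(x)],\qquad b(x)=\frac{t\sqrt{\|a\|^2+d\delta_k^2}-\langle a,x\rangle}{\delta_k}.$$

Call $a$ *regular* if $\sqrt d/2\le\|a\|\le2\sqrt d$. For $k\ge1$, the vector $a_k$ is regular except with negligible probability.

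**Lemma 1** *Let $1\le k\le k_*$, let $a$ be regular, and write $\delta=\delta_k$, $N=N_k$.*

*(i) For $1\le s\le\ell$, the slab $\{x:|b(x)|\le s\}$ has $\sigma$-measure between $cN/n$ and $LN/n$.*

*(ii) For each $x$, $\Pr_w(\chi_x(a+\delta w)\ne\psi_x(w))\le LR^{-8}$. If $|b(x)|>\ell$, then $\chi_x(a+\delta w)=\mathbf 1[b(x)<0]$ except with negligible probability.*

*(iii) For $w$ outside a set of negligible probability,*

$$n\int\big(\chi_x(a+\delta w)-\chi_{x,k}(a)\big)^2dQ\le LN,\qquad n\int\big(\chi_x(a+\delta w)-\psi_x(w)\big)^2dQ\le LNR^{-8}.$$

*Proof* The slab is given by $\sqrt d\langle x,a/\|a\|\rangle\in J$. The interval $J$ depends on $a$ only through $\|a\|$. It has center $\tau(1+O(\delta^2))$ and half-length $s\delta\sqrt d/\|a\|$. On $J$ we have $\varphi=(1+o(1))\varphi(\tau)$, so (2) and (3) give (i).

Outside a negligible set of $w$, we have $|\langle a,w\rangle|\le\ell\|a\|$ and $|\|w\|^2-d|\le\ell\sqrt d$. For such $w$, the vector $g=a+\delta w$ satisfies

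$$t\|g\|=t\sqrt{\|a\|^2+d\delta^2}+\delta\xi,\qquad|\xi|\le3t\ell\le LR^{-8}.$$

Hence $\chi_x(g)=\mathbf 1[\langle w,x\rangle\ge b(x)+\xi]$. Since $\langle w,x\rangle$ is standard normal, (ii) follows.

Fix such a $w$. The slab $|b|\le\ell$ contributes at most $LN$ to the first expression in (iii). Outside this slab, $\chi_x(g)=\mathbf 1[b(x)<0]$ unless $|\langle w,x\rangle|\ge\ell-1$. By (1) and (ii), the remaining contribution is negligible.

The second integrand vanishes unless $\sqrt d\langle x,g/\|g\|\rangle$ is within $3\delta|\xi|$ of $\tau$, because $\|g\|\ge\sqrt d/3$. Now apply (2) and (3). ∎

For a function $A$ of $x$, write

$$Z_X[A]=\sum_iA(x_i)-n\int A\,dQ.$$

We control these sums with the following inequality. Matrix norms are operator norms unless stated otherwise.

**Theorem 1** *(Tropp, 2015, Theorem 7.7.1) Let $A_i$ be independent centered symmetric random matrices with $\|A_i\|\le\mu$ and $\sum_i\mathbb EA_i^2\preceq\Sigma$. For $s\ge\|\Sigma\|^{1/2}+\mu/3$, the largest eigenvalue of $\sum_iA_i$ is at least $s$ with probability at most*

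$$4\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+\mu s/3}\Big).$$

Suppose that $A(x)$ is symmetric with Frobenius norm at most 2. Apply Theorem 1 with both signs, taking $\Sigma$ to be $n\int A^2dQ$ plus a rank-one projection. Except with negligible probability over $X$, we obtain

$$\|Z_X[A]\|\le\ell^2\Big(1+\Big\|n\int A^2dQ\Big\|^{1/2}\Big).\tag{5}$$

This covers scalars. It also covers vectors of length at most 1, with $\|A\|^2$ in place of $A^2$, by using the matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$.

For $1\le k<k_*$ and a given $a$, define

$$F_X(w)=Z_X\big[\chi_{\cdot,k+1}(a+\beta\delta_kw)\big],\qquad \Delta_X(w)=Z_X\big[\chi_\cdot(a+\delta_kw)-\psi_\cdot(w)\big].$$

We write $\|\cdot\|_q$ for the $L^q$ norm in $w$.

**Lemma 2** *There is a set $\mathcal T\subset\mathbb S^n$ of typical images, with $Q^n(\mathcal T)\to1$, such that every $X\in\mathcal T$ has the following properties.*

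*(T1) $|\langle x_i,x_j\rangle|\le\ell/\sqrt d$ for all $i\ne j$.*

*(T2) For $1\le k\le k_*$, with probability at least $1-n^{-2}$ over $B$,*
$$\big|Z_X[\chi_\cdot(g)-\chi_{\cdot,k}(a_k)]\big|\le L\sqrt{N_k}.$$

*(T3) For $1\le k<k_*$, with probability at least $1-n^{-2}$, the vector $a=a_k$ is regular and*
$$\|\nabla F_X\|_4\le LR\sqrt{N_k},\qquad\|\nabla^2F_X\|_4\le LR^{-2}\sqrt{N_k},\qquad\|\Delta_X\|_2\le LR^{-4}\sqrt{N_k}.$$

*(T4) For $1\le k<k_*$ and each index set $\mathcal I$ of size at least $n/\ell$, with probability at least $1-n^{-2}$ over $a=a_k$, at least $N_k/L$ indices $i\in\mathcal I$ have $|b(x_i)|\le1$.*

*Proof* Property (T1) follows from (1) and a union bound.

For (T2), Lemma 1(iii) and (5) show that the inequality fails with negligible probability over $(X,B)$. By Markov's inequality, its conditional failure probability given $X$ is negligible for all $X$ outside a negligible set. There are at most $\ell$ levels, so we can treat them simultaneously.

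For (T3), fix $a$ and $w$ such that $a$ and $a'=a+\beta\delta_kw$ are regular and Lemma 1(iii) holds. This excludes a negligible set, since $a'$ is distributed as $a_{k+1}$. Differentiating the Gaussian kernel gives $\nabla F_X=\beta R\,Z_X[A']$ and $\nabla^2F_X=\beta^2R^2Z_X[A'']$, where

$$A'(x)=\mathbb E_{w'}\big[\chi_x(a'+\delta_{k+1}w')\,w'\big],\qquad A''(x)=\mathbb E_{w'}\big[\chi_x(a'+\delta_{k+1}w')(w'w'^T-\mathrm{Id})\big].$$

For any function $\phi(w')$, Bessel's inequality gives

$$\|\mathbb E[\phi w']\|^2\le\operatorname{Var}\phi,\qquad\|\mathbb E[\phi\,(w'w'^T-\mathrm{Id})]\|_F^2\le2\operatorname{Var}\phi.$$

Thus $A'$ and $A''$ have Frobenius norm at most 1. By Lemma 1(ii), both are negligible outside the slab $|b|\le\ell$ associated with $(k+1,a')$. Consequently $n\int\|A'\|^2dQ\le LN_k$.

Replacing $\chi_x$ in $A''$ by its half-space approximation produces a multiple of $xx^T$ of norm at most 1. By Lemma 1(ii), the squared Frobenius norm of the error is at most $LR^{-8}$. Hence

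$$A''(x)^2\preceq2xx^T+LR^{-8}\,\mathrm{Id}.$$

By rotational symmetry about $a'$, the average of $xx^T$ over the slab has eigenvalues at most $\ell^2/d$. It follows that $\|n\int(A'')^2dQ\|\le LN_kR^{-8}$.

Since $N_k\ge R^8$, inequality (5) and Lemma 1(iii) now give the three bounds of (T3) pointwise, except with negligible probability over $(X,a,w)$. All three quantities are always at most $2nR^2$. Two applications of Markov's inequality therefore give (T3).

For (T4), rejection sampling realizes $X$, with probability $1-o(1)$, as a subsample of a sample $X'$ of $n'=\lceil2Dn\rceil$ uniform points. With probability $1-o(1)$, $X'$ also satisfies (T1). For regular $a$, let $\theta$ be the Gaussian measure of the interval $J$ that defines the slab $|b|\le1$. Then $n\theta\ge cN_k\ge cR^8$.

By (2) and Chernoff's bound, the slab contains at least $(n'-n/(4\ell))\theta$ points of $X'$, except with negligible probability over $(X',a)$. Fix $X'$ satisfying (T1) for which this holds at every level outside a negligible set of $a$.

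Now take any $\mathcal I$, and let $S$ count the points of $X'$ in the slab other than the $x_i$ with $i\in\mathcal I$. Condition on a regular value of $\|a\|$ and put $j=\lceil\ell^3\rceil$. By (2),

$$\mathbb E[S(S-1)\cdots(S-j+1)]\le2\big((n'-n/\ell)\theta\big)^j.$$

Since $j=o(n\theta/\ell)$, the probability that $S\ge(n'-n/(2\ell))\theta$ is at most $2(1-c/\ell)^j$, which is negligible. Subtracting the two counts leaves at least $n\theta/(4\ell)\ge N_k/L$ indices of $\mathcal I$ in the slab. ∎

#### 3.2.2 Comparing Two Typical Images

Each property in Lemma 2 concerns a single image. The only estimate that involves both images is a lower bound on a variance. For $0<\epsilon\le1$, say that $X$ is *$\epsilon$-far* from $Y$ if at least $n/\ell$ of its points are at distance at least $\epsilon$ from $Y$.

**Lemma 3** *Let $X,Y\in\mathcal T$, with $X$ $\epsilon$-far from $Y$, and let $1\le k<k_*$. Outside a set of $a=a_k$ of probability at most $L\delta_k/\epsilon$, the bounds of (T3) hold for both images and*

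$$\operatorname{Var}_w(F_X-F_Y)\ge N_k/L.$$

*Proof* Call $x_i$ and $y_j$ *linked* if $|\langle x_i,y_j\rangle|>0.9$. By (T1), each point has at most one link. Call a point $x$ of $X$ *masked* if $|b(x)|\le1$ and it has a link $y$ with $\langle x,y\rangle>0$ and $|b(y)|\le\ell$. Call it *exposed* if $|b(x)|\le1$ and it is not masked.

We first show that many points are exposed. Let $\mathcal I$ index the points of $X$ at distance at least $\epsilon$ from $Y$. If such a point $x$ has a link $y$ with $\omega=\langle x,y\rangle>0$, then $1-\omega^2\ge\epsilon^2/2$.

Condition on a regular value of $\|a\|$ and on a value of $\langle a,x\rangle$ with $|b(x)|\le1$. Then $\langle a,y\rangle$ is a constant plus a multiple, of size at least $c\epsilon\sqrt d$, of one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. That coordinate has density at most $\sqrt d$. So $|b(y)|\le\ell$ has conditional probability at most $L\delta_k/\epsilon$.

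By Lemma 1(i), the expected number of masked points in $\mathcal I$, on the event that $a$ is regular, is at most $LN_k\delta_k/\epsilon$. By (T4) and Markov's inequality, at least $N_k/L$ points are exposed, except with probability $L\delta_k/\epsilon$. This bound also absorbs the failure probabilities in (T3) and (T4), since $\delta_k\ge1/n$. Fix an $a$ outside these exceptional sets.

Let $K=\lceil30\ell\rceil$. For a function $U(w)$, denote its Hermite component of degree $j$ by $U_j$, and define the Hilbert seminorm

$$|U|_*^2=\sum_{j\ge K}\beta^{2j}\|U_j\|_2^2.$$

Take $U(w)=\sum_i[\chi_{x_i}(a+\delta_kw)-\chi_{y_i}(a+\delta_kw)]$ and $\Psi=\sum_i(\psi_{x_i}-\psi_{y_i})$. The centering terms of the two images cancel, so

$$(F_X-F_Y)(w)=\mathbb E_{w'}U(\beta w+w'/R),\qquad U=\Psi+\Delta_X-\Delta_Y.$$

The averaging over $w'$ multiplies $U_j$ by $\beta^j$. Hence

$$\operatorname{Var}(F_X-F_Y)^{1/2}\ge|U|_*\ge|\Psi|_*-LR^{-4}\sqrt{N_k}.\tag{6}$$

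Split $\Psi$ into blocks, each consisting of a linked pair or an unlinked point. Normalized Hermite polynomials of degree $j$ in $\langle w,z\rangle$ and $\langle w,z'\rangle$ have inner product $\langle z,z'\rangle^j$. Thus two terms from different blocks have $*$-inner product at most $0.9^K\le n^{-3}$ in absolute value. Therefore

$$|\Psi|_*^2\ge\sum_{\text{blocks }G}|G|_*^2-1.\tag{7}$$

We claim that the block of an exposed point $x$ has $|G|_*^2\ge cK^{-2}$. If $x$ has a link $y$ with $|b(y)|>\ell$, then $|\psi_y|_*$ is negligible. So it suffices to treat $G=\psi_x$, and $G=\psi_x-\psi_y$ with $\omega=\langle x,y\rangle<0$.

Let $\Phi(b,b';s)$ be the probability that two standard normal variables with correlation $s$ exceed $b$ and $b'$ respectively. Its derivative in $s$ is their joint density at $(b,b')$ (Plackett, 1954). With $b=b(x)$ and $b'=b(y)$,

$$\kappa(s):=\sum_js^j\|G_j\|_2^2=\Phi(b,b;s)+\Phi(b',b';s)-2\Phi(b,b';\omega s),$$

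where only the first term is present if $G=\psi_x$. Since $\omega<0$ and $|b|\le1$, in both cases

$$\kappa'(s)\ge\frac{e^{-b^2/(1+s)}}{2\pi\sqrt{1-s^2}}\ge cK^2\qquad\text{for }1-K^{-4}\le s\le\beta^2.$$

The degrees below $K$ contribute at most $K\|G\|_2^2\le K$ to $\kappa'$. The interval has length at least $K^{-4}/2$. Integrating the contribution of the other degrees over it proves the claim.

Now (7) gives $|\Psi|_*^2\ge N_k/L$. Since $R$ outgrows every $L$, (6) finishes the proof. ∎

To pass from a variance to a probability, we use a second-order Poincaré inequality.

**Theorem 2** *(Chatterjee, 2009, Theorem 2.2) Let $F\in C^2(\mathbb R^d)$, and suppose that $F(w)$ has a finite fourth moment and positive variance. Its total variation distance from the normal law with the same mean and variance is at most*

$$2\sqrt5\,\|\nabla F\|_4\,\|\nabla^2F\|_4\,/\operatorname{Var}F.$$

The two norms obey the triangle inequality, so no independence between $X$ and $Y$ is needed. This is in the spirit of Peccati and Tudor (2005), where separate Gaussian limits imply a joint one.

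**Theorem 3** *Uniformly over $0<\epsilon\le1$ and over all $X,Y\in\mathcal T$ with $X$ $\epsilon$-far from $Y$,*

$$\pi(X,Y)\le\frac{n^{o(1)}}{\sqrt{\lambda\epsilon}}.\tag{8}$$

*Proof* Let $u=\sum_i[\chi_{x_i}(g)-\chi_{y_i}(g)]$ and $M_k=\mathbb E[u\mid a_k]$. By (T2), outside an event of probability $2k_*n^{-2}$, the equality $u=0$ implies all the events

$$\mathcal A_k=\{|M_k|\le L\sqrt{N_k}\},\qquad1\le k\le k_*.$$

For $1\le k<k_*$, call level $k$ *good* if $a_k$ satisfies the conclusion of Lemma 3, and *bad* otherwise. Given $a_1,\dots,a_k$, the variable $M_{k+1}$ has the law of $(F_X-F_Y)(w)$. At a good level, Theorem 2 places this law within $L/R$ of a normal law with variance at least $N_k/L$. Hence, at a good level,

$$\Pr(\mathcal A_{k+1}\mid a_1,\dots,a_k)\le L\sqrt{N_{k+1}/N_k}+L/R\le LR^{-1/2}.\tag{9}$$

Declare level 0 bad. Any level $j$ with $0\le j<k_*$ is bad with probability at most $\min\{1,L\delta_j/\epsilon\}\le L\sqrt{\delta_j/\epsilon}$. Split according to the last bad level $j$, and apply (9) successively for $k=k_*-1,\dots,j+1$. This gives

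$$\Pr(u=0)\le2k_*n^{-2}+\sum_{j=0}^{k_*-1}L\sqrt{\delta_j/\epsilon}\,\big(LR^{-1/2}\big)^{k_*-1-j}.$$

Since $N_{k_*}<R^9$,

$$R^{-(k_*-1-j)/2}=\sqrt{RN_{k_*}/N_j}\le R^5/\sqrt{\lambda\delta_j}.$$

Each summand is therefore at most $L^{k_*}R^5/\sqrt{\lambda\epsilon}$, and (4) yields (8). ∎

**Remark** The bound holds for every pair in $\mathcal T\times\mathcal T$. This matters because a decoder's output depends on $X$ in a way that we cannot describe. Several scales are needed because the normal approximation at one scale saves only a small power of $d$, while $n$ may exceed every power of $d$.

### 3.3 The Two Sides of the Threshold

From now on, $m/(nd)\to\alpha\in(0,\infty)$.

#### 3.3.1 Recovery above $2nd$ Words

We first count the likely histograms.

**Lemma 4** *There are sets $\mathcal H$ and $\mathcal C$, depending only on $V$, with*

$$|\mathcal H|\le\lambda^{(1+o(1))nd},\qquad|\mathcal C|\le\lambda^{(1+o(1))d}$$

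*uniformly in $V$, such that $h(X)\in\mathcal H$ and $h(x_1)\in\mathcal C$ with probability $1-o(1)$.*

*Proof* Put $r=1/(\lambda R)$ and fix an $r$-net of $\mathbb S$ with at most $(3/r)^d=\lambda^{(1+o(1))d}$ points. Let $\bar x$ be a net point nearest to $x$.

If $f(x;v)\ne f(\bar x;v)$, then either $|\sqrt d\langle v,x\rangle-\tau|\le\ell r$ or $\sqrt d|\langle v,x-\bar x\rangle|>\ell r$. By (1)–(3), this has probability at most $Lpr=L/(nR)$. By Markov's inequality, with probability $1-o(1)$,

$$\Big\|h(X)-\sum_ih(\bar x_i)\Big\|_1\le m,\qquad\|h(x_1)-h(\bar x_1)\|_1\le d/\ell.$$

There are at most $8^m$ integer vectors of $\ell_1$ norm at most $m$. There are at most $(em\ell/d)^{d/\ell}=e^{O(d)}$ ways to flip at most $d/\ell$ of $m$ bits. Multiplying by the number of choices of net points gives both bounds. ∎

**Algorithm 1** Decoding by posterior sampling

> **Input:** the vocabulary $V$, the histogram $h(X)$, the radius $\rho$ and the law $Q$.
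>
> **Output:** a list $Y$ drawn from $Q^n$ conditioned on $h(Y)=h(X)$.

**Theorem 4** *Assume (A1)–(A3) and fix $\eta\in(0,1)$. If $\alpha>2$, then Algorithm 1 has*

$$\operatorname{rec}(\lambda^{-1+\eta})\to1.$$

*For every $\alpha$, every decoder has $\operatorname{rec}(\lambda^{-1-\eta})\to0$.*

*Proof* Let $W=Q^n\{Y:h(Y)=h(X)\}$. Given $V$, the pair $(X,Y)$ has density $\mathbf 1[h(X)=h(Y)]/W$ with respect to $Q^n\otimes Q^n$. In particular $Y$ has law $Q^n$, so both lists are typical with probability $1-o(1)$.

The histograms in $\mathcal H$ of probability below $1/(n|\mathcal H|)$ have total probability at most $1/n$. By Lemma 4, there is thus a deterministic $W_0=\lambda^{-(1+o(1))nd}$ with $\Pr(W\ge W_0)\to1$. Averaging over the independent words gives, for each fixed $\mathcal E\subset\mathcal T\times\mathcal T$,

$$\Pr\big((X,Y)\in\mathcal E,\ W\ge W_0\big)\le\frac1{W_0}\iint_{\mathcal E}\pi(X,Y)^m\,dQ^n\,dQ^n.\tag{10}$$

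Let $e(X,Y)$ be the $\lceil n/\ell\rceil$-th largest of the distances $\operatorname{dist}(x_i,Y)$. The typical pairs with $e(X,Y)>\lambda^{-1+\eta}$ are covered by $O(\ell)$ classes

$$\mathcal E_\epsilon=\{(X,Y)\in\mathcal T\times\mathcal T:\ \epsilon<e(X,Y)\le2\epsilon\},$$

where $\epsilon\in\{1,\frac12,\frac14,\dots\}$ and $\epsilon\ge\lambda^{-1+\eta}/2$.

Suppose that $\epsilon\le\frac14$. In $\mathcal E_\epsilon$, at least $n_1=n-\lceil n/\ell\rceil$ points of $X$ have a point of $Y$ within distance $2\epsilon$. These points of $Y$ are distinct, by (T1). Summing over the possible matchings and using (1), we find that $\mathcal E_\epsilon$ has product measure at most

$$(2n)^n\big(D(2\epsilon)^{d-1}\big)^{n_1}\le\epsilon^{nd}\lambda^{o(nd)}.$$

The last bound is trivial for $\epsilon\ge\frac12$.

Theorem 3 applies on $\mathcal E_\epsilon$. Since $\ln n=O(\ln\lambda)$, the right side of (10) is at most

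$$\lambda^{o(nd)}(\lambda\epsilon)^{nd-m/2}\le\lambda^{-(\eta(\alpha/2-1)-o(1))nd}.$$

The sum over the classes tends to zero. So, with probability $1-o(1)$, fewer than $n/\ell$ key points are farther than $\lambda^{-1+\eta}$ from $Y$.

For the second claim, condition on $V$, on $x_2,\dots,x_n$ and on the decoder's randomness. The output is then a function of $h(x_1)$. The values in $\mathcal C$ produce at most $n|\mathcal C|$ output points in total, and $x_1$ is independent of this set. By (1),

$$\operatorname{rec}(\lambda^{-1-\eta})\le o(1)+nD\,\lambda^{(1+o(1))d}\lambda^{-(1+\eta)(d-1)}\to0.\qquad∎$$

#### 3.3.2 Failure below $2nd$ Words

Counting nats alone would still permit accuracy $\lambda^{-\alpha/2}$ for $\alpha<2$. The truth is much worse. By Theorem 4, about $\alpha n/2$ key points already exhaust the entropy of the histogram. Further key points add almost nothing, and by symmetry the histogram then says little about any one of them.

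**Theorem 5** *Assume (A1)–(A3) and $\alpha<2$. For every fixed $\eta>0$, every decoder has*

$$\operatorname{rec}(\lambda^{-\eta})\to0.$$

*Proof* Let $S_j=h(x_1)+\dots+h(x_j)$, and let $H_j$ be its entropy given $V$, with $H_0=0$. The increments are conditional mutual informations:

$$I_j:=I(x_1;S_j\mid V)=H_j-H_{j-1}.$$

They are nonincreasing in $j$ by data processing, as in Kaimanovich and Vershik (1983).

An integer variable of variance $s^2$ has entropy at most $\frac12\ln(2\pi e(s^2+\frac1{12}))$. Given $V$, each count has variance at most $D\lambda$. Hence

$$H_n\le\big(\tfrac12+o(1)\big)m\ln\lambda.\tag{11}$$

By (1), a list of at most $n$ points that is independent of $x_1$ comes within distance $r\le1$ of it with probability at most $nDr^{d-1}$. For any decoder based on $(V,S_j)$, Fano's inequality therefore gives

$$\operatorname{rec}(r)\,\ln\frac1{nDr^{d-1}}\le I_j+\ln2.$$

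For fixed $\theta>0$, this becomes

$$\operatorname{rec}(\lambda^{-\theta})\,(\theta+o(1))\,d\ln\lambda\le I_j+\ln2.\tag{12}$$

Fix $\zeta\in(0,1)$ and take $j=\lfloor\alpha n/(2+\zeta)\rfloor$. Images with $j$ key points satisfy (A1)–(A3) with $\gamma/2$ in place of $\gamma$. Their mean count is of order $\lambda$, and $m/(jd)\to2+\zeta$. By Theorem 4, they can be decoded with $\operatorname{rec}(\lambda^{-1+\zeta})\to1$. So (12) gives

$$H_j\ge jI_j\ge\Big(\frac{1-\zeta}{2+\zeta}-o(1)\Big)m\ln\lambda.\tag{13}$$

Subtracting (13) from (11), we obtain

$$(n-j)I_n\le H_n-H_j\le(\zeta+o(1))\,m\ln\lambda.$$

Here $n-j\ge(1-\alpha/2)n$, and $\zeta$ is arbitrary. Thus $I_n=o(d\ln\lambda)$. Applying (12) to $S_n$ with $\theta=\eta$ proves the theorem. ∎

**Corollary 6** *Under (A1)–(A3), for every $\alpha>0$,*

$$H\big(h(X)\mid V\big)=(1+o(1))\min\{m/2,\ nd\}\ln\lambda.$$

*Proof* One upper bound is (11). Lemma 4 gives the other, since $h(X)$ takes at most $(n+1)^m$ values and so

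$$H_n\le\ln2+(1+o(1))nd\ln\lambda+o(1)\,m\ln(n+1).$$

For $\alpha\le2$, the derivation of (13) applies. The lower bound follows from $H_n\ge H_j$ by letting $\zeta\to0$. For $\alpha>2$, it follows from $H_n\ge nI_n$, Theorem 4 and (12). ∎

**Remark** The exponent $\frac12$ in Theorem 3 is best possible. With any larger exponent, the proof of Theorem 4 would work for some $\alpha<2$, contradicting Theorem 5. The results also separate the roles of the two parameters of the model. Within (A2), the vocabulary size decides whether polynomial accuracy is attainable, and the radius $\rho$ decides what that accuracy is.

## 4 Comparison with Clustering-Based Vocabularies

Zhang et al. (2010) found experimentally that random balls classify about as well as K-means cells. For reconstruction, the comparison can be made by proof. In this section the vocabulary is arbitrary, provided that it is independent of $X$. For example, it may come from clustering other images.

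**Theorem 7** *Let the key points be as in (A1).*

*(i) Assume (A2) and (A3). For any $m\sim\alpha nd$ balls of radius $\rho$ centered on $\mathbb S$, any decoder and any fixed $\theta>0$,*
$$\limsup\operatorname{rec}(\lambda^{-\theta})\le\frac{\alpha}{2\theta}.$$

*(ii) For the histogram of any partition of $\mathbb S$ into $m$ cells, any decoder and any $r\le1$,*
$$\operatorname{rec}(r)\le mnD\,r^{d-1}.$$

*Proof* Neither (11), (12) nor the monotonicity of $I_j$ uses the law of the words. Combining them with $I_n\le H_n/n$ gives (i).

For (ii), condition on the partition, on $x_2,\dots,x_n$ and on the decoder's randomness. The output then depends only on the cell of $x_1$. So at most $mn$ output points are possible, and (1) applies. ∎

By (i), no placement of $(2-\eta)nd$ balls matches the accuracy that random centers attain with $(2+\eta)nd$. Random centers are therefore asymptotically optimal for reaching accuracy $\lambda^{-1+o(1)}$.

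By (ii), hard assignment needs at least $2^{d-2}/(nD)$ words merely to locate half of the key points within distance $\frac12$. Two representations with similar classification accuracy can thus differ enormously in what they disclose.

## 5 Conclusion

For random overlapping words on a high-dimensional sphere, the best exponent of reconstruction accuracy jumps from 0 to 1 as the vocabulary passes $2nd$ words. The entropy of the histogram grows linearly up to that size and is constant beyond it, to leading order.

The theorems are asymptotic and concern information only. Algorithm 1 knows $Q$, and we do not claim that it is efficient. Theorem 5 excludes polynomial accuracy below the threshold, but it does not exclude recovery to a constant distance. That question remains open, as do the case of fixed $d$ and the accuracy attainable at $\alpha=2$.
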